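\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ON}{\mathtt{ON}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\fs}{\lfloor s\rfloor}

\begin{document}

\title{Speed Replaces Look-Ahead In Scheduling\\ Weighted Equal-Length Packets Over A Fading Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equal-length packets with deadlines and with weights in $[1,W]$ arrive at a transmitter that knows nothing about the future states of its fading channel. No online algorithm has a constant competitive ratio for weighted throughput in this setting, and earlier work therefore assumed look-ahead of the channel. We determine how much extra transmission speed replaces that assumption. Let the online transmitter be $s$ times as fast as the offline one. For deterministic non-preemptive algorithms and $s\ge2$, the optimal ratio is $\Theta(W^{1/K})$, where $K+1$ is the number of binary Lyndon words of length at most $\fs-1$. For randomized non-preemptive algorithms against an oblivious adversary and each fixed $s>1$, it has the order of the $(\lceil s\rceil-1)$-times iterated logarithm of $W$. Restarts and advance knowledge of all packets together save at most one unit of speed, up to constant factors in the ratio. With or without them, the speed needed for a fixed ratio $c$ is $\log\log W+\log\log\log W+O(1)$ deterministically ($c>3$), and $\log^*W+O(1)$ with randomization ($c>1$).
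\end{abstract}

\section{Introduction}

A wireless transmitter that starts a packet does not know when the packet will be finished, because the channel may fade in the meantime. If the packet has a deadline, the whole transmission may be wasted. In this paper, we study the worst-case cost of this uncertainty for packets of different values.

Fading channels have mostly been studied with stochastic or known fade states. Tse and Hanly~\cite{TH98} characterized throughput capacities, and deadline and energy constraints were treated in~\cite{FMT06,CNM08}. Worst-case results for weighted packets mostly concern constant channels. If each packet takes one time step, the optimal deterministic ratio is the golden ratio~\cite{VCJS19}. For longer packets of equal length that may be aborted, Woeginger~\cite{W94} proved a deterministic lower bound of $4$, Borodin, He and Mottu~\cite{BHM26} gave a $4$-competitive algorithm, and a randomized $3$-competitive algorithm appears in~\cite{FPZ12}. In the dynamic queue model~\cite{B13}, only the order of the deadlines is known, but a selected item is always collected.

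Li and Zhang~\cite{LZ09a,LZ09b} introduced the competitive analysis of weighted throughput over a fading channel. They showed that with unknown fade states no algorithm beats the ratio $W=w_{\max}/w_{\min}$. In~\cite{LZ09b} they therefore assume \emph{look-ahead}: when the algorithm starts a packet, it is assured that the future fade states allow the packet to be finished in time. (The ratios $2.618$ and $2$ stated there under this assumption conflict with Woeginger's bound for constant channels. We do not use them.)

Look-ahead is information about the future, which a transmitter may have no way to obtain. A higher transmission rate, in contrast, can be provisioned. Following Kalyanasundaram and Pruhs~\cite{KP00}, we give the online algorithm speed $s$ and compare it with a clairvoyant algorithm of speed $1$. Constant speed suffices under adversarial jamming when packets have no deadlines and are valued by size~\cite{BJSV17}. On a machine of constant rate, non-constant speed is needed for ratio exactly $1$~\cite{C03}, but constant speed gives a constant ratio~\cite{KP00}. We know of no earlier competitive algorithm, at any speed, for weighted packets with deadlines and arbitrary fading without look-ahead.

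Our results are summarized below. Logarithms are binary. We write $\Lambda_0=W$, $\Lambda_m=\max\{1,\log\Lambda_{m-1}\}$ and $\log^*W=\min\{m\ge1:\Lambda_m=1\}$. The numbers
\[
K(1),K(2),K(3),\ldots=1,\ 2,\ 4,\ 7,\ 13,\ 22,\ 40,\ 70,\ldots
\]
count the binary Lyndon words of length at most $m$, other than the word $0$.

\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
 & deterministic, $s\ge2$ & randomized, $s>1$\\
\hline
upper bound, non-preemptive & $2W^{1/K(\fs-1)}+1$ & $65\Lambda_{\lceil s\rceil-1}/(s+1-\lceil s\rceil)$\\
lower bound, non-preemptive & $W^{1/K(\fs-1)}-1$ & $\Lambda_{\lceil s\rceil-1}/80$\\
lower bound, restarts, known packets & $W^{1/K(\fs)}-1$ & $\Lambda_{\fs}/80$\\
\hline
\end{tabular}
\end{center}

At smaller speeds the ratios are infinite. Thus the optimal non-preemptive ratios at speeds $2,3,4,5,\ldots$ have the orders $W,W^{1/2},W^{1/4},W^{1/7},\ldots$ deterministically, and $\log W,\log\log W,\ldots$ with randomization. We also give a randomized algorithm that does not know $W$ and is $(1+\varepsilon)$-competitive at speed $\log^*W+O(1/\varepsilon)$.

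The deterministic bounds come from a binary search game in which the answers become stale, and which we solve exactly. The randomized algorithm builds on the familiar idea of guessing a weight class at random~\cite{ABFR94}, with a heavy-tailed guess when the range is unknown~\cite{LT94}. Our step is to center each guess at the class that was best, in hindsight, for the preceding transmission.

\section{Model}

Time step $t\in\{0,1,2,\ldots\}$ is the interval $[t,t+1)$, during which the channel has \emph{quality} $q_t\in[0,1]$. The \emph{capacity} of an interval is
\[
Q(t_1,t_2)=\int_{t_1}^{t_2}q_{\lfloor\tau\rfloor}\,d\tau .
\]
There are finitely many packets, all of length $1$. Packet $p$ has an integer release time $r_p$, an integer deadline $d_p>r_p$, and a weight $w_p\in[1,W]$. Its \emph{window} is $[r_p,d_p]$. By a time $t$ in its window, $p$ has \emph{seen} capacity $Q(r_p,t)$. It is \emph{pending} at time $t$ if $r_p\le t<d_p$ and it has not been delivered.

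A transmitter of \emph{speed} $s\ge1$ works on one pending packet at a time. A transmission of $p$ \emph{succeeds}, and earns $w_p$, as soon as it has received capacity $1/s$, provided that this happens by time $d_p$. Otherwise it ends in failure at $d_p$. The \emph{weighted throughput} is the total weight earned.

\begin{definition}
{\bf Preemption.} In the \emph{preemption-restart} setting, a transmission may be aborted at any time, and its progress is then lost. A \emph{non-preemptive} algorithm continues each transmission until it succeeds or its packet expires.
\end{definition}

An online algorithm knows $s$ and $W$. It learns of packet $p$ at time $r_p$ and of $q_t$ at time $t$. Some of our lower bounds also give it the entire packet sequence in advance. It never sees a future fade state.

Apart from the speed, we differ from~\cite{LZ09b} in letting a transmission begin in the middle of a step. Otherwise extra speed would be of no use in a step of quality $1$. Our lower bounds hold under either convention, since their offline schedules start packets at release times.

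\section{Algorithms and Analysis}

We write $\OPT$ for an optimal offline algorithm of speed $1$, and also for its weighted throughput.

\begin{definition}
{\bf Competitive ratio}~\cite{BY98,KP00}. An online algorithm $\ON$ of speed $s$ is \emph{$c$-competitive} if $\OPT(\mathcal I)\le c\cdot\mathbb E[\ON(\mathcal I)]$ for every instance $\mathcal I$. The instance, including its fade states, does not depend on the random choices of $\ON$.
\end{definition}

Both of our algorithms measure time by capacity. Given an offset $u\in[0,1)$, let $\tau_i$ be the first time at which $s\,Q(0,\tau_i)=i+u$, for $i\ge0$. \emph{Slot} $i\ge1$ is the interval $[\tau_{i-1},\tau_i]$. It has exactly the capacity needed for one online transmission. An online algorithm recognizes the end of a slot when it occurs, if it ever does.

\begin{lemma}\label{lem:slots}
Each successful transmission of $\OPT$ contains at least $\fs-1$ consecutive slots. If $u$ is uniform and $1\le m<s$ is an integer, it contains $m$ consecutive slots with probability at least $\min\{1,s-m\}$.
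\end{lemma}

\begin{proof}
Let the transmission occupy $[t_1,t_2]$, and put $A=sQ(0,t_1)$. If $i+u\in(A,A+s]$, then $\tau_i\in(t_1,t_2]$. There are at least $\fs$ such indices $i$. For uniform $u$ there are $\fs+1$ of them with probability $s-\fs$.
\end{proof}

Each algorithm groups the weights into integer \emph{levels}. To \emph{probe} level $\theta$ in a slot is to start, at the beginning of the slot, a packet with the \emph{latest} deadline among the pending packets of level at least $\theta$. If there is no such packet, or if it expires unfinished, the probe fails and the algorithm idles for the rest of the slot. Call a packet \emph{available} in slot $i$ if it is pending at $\tau_{i-1}$ and its deadline is at least $\tau_i$. Because we choose the latest deadline,
\begin{equation}\label{eq:probe}
\text{a probe of $\theta$ succeeds if and only if some available packet has level at least $\theta$.}
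\end{equation}
A packet that $\OPT$ delivers and the algorithm never delivers is available in every slot contained in its offline transmission.

\subsection{The lower bounds at low speeds}

We first show that extra speed is needed even for uniform weights. Our deterministic adversaries use only two fade states. Fix an integer $M$ so large that $\eta=1/M$ satisfies
\begin{equation}\label{eq:eta}
(\fs+1)(1/s-2\eta)>1 .
\end{equation}
A step is \emph{on} if its quality is $\eta$, and \emph{off} if its quality is $0$. A transmission that is still in progress at an integer time $t$ is \emph{critical} if it has received capacity at least $1/s-\eta$. A transmission can succeed in $(t,t+1]$ only if it is critical at $t$.

\begin{theorem}\label{thm:slow}
No deterministic algorithm of speed $s<2$, and no randomized algorithm of speed $1$, has a finite competitive ratio. This holds with restarts, with a known packet sequence, and for $W=1$.
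\end{theorem}

\begin{proof}
For the deterministic case, let packet $p_i$ have window $[i,(i+1)(M+1)]$, for $0\le i\le M$. Turn the channel on at time $0$. If no transmission is critical before time $M$, turn it off forever at time $M$. Then $\OPT$ delivers $p_0$ and $\ON$ delivers nothing.

Otherwise, let the first critical transmission be that of $p_i$, started at time $a$. When it becomes critical, turn the channel off until $p_i$ expires. The packet $p'=p_{\lfloor a\rfloor+1}$ has seen capacity at least $1/s-2\eta$, and it has more than $M$ steps left. Turn the channel on until $p'$ has seen capacity $1$, and then off forever. By~\eqref{eq:eta}, this last period has capacity less than $1/s$. So $\OPT$ delivers $p'$ and $\ON$ delivers nothing.

For the randomized case, take any $N\ge2$ and put $\delta=1/(4N)$. Let $p_i$ have window $[i,N+1+i]$, for $0\le i<N$. Draw $J$ uniformly from $\{0,\ldots,N-1\}$, and define the qualities by
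\[
Q(0,i)=2i\delta\quad(i\le N),\qquad Q(0,N+1+i)=1+2i\delta-\delta\cdot\mathbf 1[i\ne J]\quad(0\le i<N).
\]
All these qualities are positive. The window of $p_J$ has capacity exactly $1$, and all other windows have less. Hence $\ON$ gains only if it transmits $p_J$ throughout its window. The packet that it transmits just before time $N$ is independent of $J$, so its expected gain is at most $1/N$, while $\OPT=1$.
\end{proof}

\subsection{Assume the online algorithm is deterministic}

By~\eqref{eq:probe}, a probe is a comparison query, which suggests a binary search for the highest available level. The two outcomes are not symmetric, however. A success earns weight that can pay for lighter packets. A failure shows only that no heavy packet was available in that slot, and a new one may arrive immediately. Every level must therefore be examined again and again. The following game describes this task.

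\begin{definition}
{\bf The search game $G(k,m)$.} There are levels $1,\ldots,k$ and a number $b$, initially $0$. The levels $j>b$ are \emph{open}. Each has an \emph{age} $a_j$, initially $0$. In each round, the player probes an open level $\theta$, and the opponent gives an arbitrary answer in $\{0,1\}$.
\begin{itemize}
\item Answer $0$ (success): $b$ becomes $\theta$, and the ages of all levels $j>\theta$ grow by $1$.
\item Answer $1$ (failure): the ages of all levels $j\ge\theta$ become $0$, and those of the open levels $j<\theta$ grow by $1$.
\end{itemize}
The game ends if $b=k$. The player \emph{loses} if an open level ever reaches age $m$.
\end{definition}

We consider binary words that end in $1$, and identify a word $\sigma$ with the binary fraction $0.\sigma$. Distinct words have distinct values. Such a word is a \emph{Lyndon word} if it is smaller than each of its nonempty proper suffixes. These are the usual binary Lyndon words, except for the word $0$. By the classical counting formula~\cite{L83}, the number of them of length at most $m$ is
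\[
K(m)=-1+\sum_{n=1}^m\frac1n\sum_{d\mid n}\mu(d)\,2^{n/d}=\Theta(2^m/m),
\]
where $\mu$ is the M\"obius function.

\begin{lemma}\label{lem:game}
Let $m\ge1$. If $k\le K(m)$, the player has a strategy that never loses $G(k,m)$. If $k>K(m)$, every deterministic strategy loses on some sequence of at most $km$ answers.
\end{lemma}

\begin{proof}
Suppose $k\le K(m)$. Choose Lyndon words $\lambda_1>\cdots>\lambda_k$ of length at most $m$. For an open level $j$, let $\sigma_j$ be $\lambda_j$ with its first $a_j$ letters deleted. The strategy is:
\begin{center}
probe the lowest open level $\theta$ with $\sigma_\theta\le1/2$, or $\theta=k$ if there is none.
\end{center}
We show by induction that the words $\sigma_j$ stay nonempty and satisfy $\sigma_{b+1}>\cdots>\sigma_k$. This implies $a_j<m$.

Before the answer, each open $j<\theta$ has $\sigma_j>1/2$, so $\sigma_j$ begins with $1$. Each $j>\theta$ has $\sigma_j<1/2$, so $\sigma_j$ begins with $0$. All these words have at least two letters. After a success, the remaining words lose a leading $0$, which preserves their order. After a failure, the words of the open levels below $\theta$ lose a leading $1$, which preserves their order, and the other words become $\lambda_\theta>\cdots>\lambda_k$. If $\theta-1$ is open, the Lyndon property gives $\sigma_{\theta-1}\ge\lambda_{\theta-1}>\lambda_\theta$. This completes the induction.

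Conversely, suppose that a strategy loses on no sequence of at most $km$ answers. Let $H$ be a sequence of at most $(k-1)m$ answers after which $j$ is open. Continue from $H$ by answering $0$ to probes below $j$ and $1$ to probes above $j$. Each such round leaves $j$ open and increases its age. So the strategy probes $j$ after a word $v$ of at most $m-1$ answers. Define the \emph{address} $\alpha_j(H)=v1$. For $j<k$ we claim that
\begin{equation}\label{eq:address}
\alpha_{j+1}(H)<\alpha_j(H).
\end{equation}
The continuations for $j$ and $j+1$ give the same answers $v'$ until one of these two levels is probed. If it is $j$, then $\alpha_j(H)=v'1$ and $\alpha_{j+1}(H)$ begins with $v'0$. If it is $j+1$, then $\alpha_{j+1}(H)=v'1$ is a proper prefix of $\alpha_j(H)$. This proves~\eqref{eq:address}.

Let $H_0$ be empty. For $j=1,\ldots,k$, let $\lambda_j$ be the smallest nonempty suffix of $\alpha_j(H_{j-1})$, write $\alpha_j(H_{j-1})=v_j\lambda_j$, and put $H_j=H_{j-1}v_j$. Then $\lambda_j$ is a Lyndon word of length at most $m$, and $|H_j|\le jm$. After $H_j$, level $j$ is open and its address is $\lambda_j$. By~\eqref{eq:address},
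\[
\lambda_{j+1}\le\alpha_{j+1}(H_j)<\alpha_j(H_j)=\lambda_j\qquad(j<k).
\]
We have found $k$ distinct Lyndon words, so $k\le K(m)$.
\end{proof}

The algorithm {\tt LYNDON} plays this game repeatedly, one round per slot. We call each play an \emph{epoch}.

\begin{algorithm}[ht]
\caption{{\tt LYNDON}$(m)$}
\begin{algorithmic}[1]
\STATE Put $k=K(m)$, $\rho=W^{1/k}$ and $u=0$. The level of $p$ is the largest $j\le k$ with $w_p\ge\rho^{j-1}$.
\STATE Start a play of $G(k,m)$.
\FOR{each slot}
\STATE Probe the level $\theta$ chosen by the strategy of Lemma~\ref{lem:game}, and use the outcome as the answer.
\IF{the probe succeeded with $\theta=k$, or failed with $\theta=b+1$}
\STATE End the epoch and start a new play of $G(k,m)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:detup}
Let $m,h\ge1$ be integers and $s\ge hm+1$. The non-preemptive algorithm {\tt LYNDON}$(m)$ is $(1+2W^{1/K(m)}/h)$-competitive. In particular, ratio $2W^{1/K(\fs-1)}+1$ is achievable for every $s\ge2$.
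\end{theorem}

\begin{proof}
We use a charging scheme. The packets delivered by both algorithms weigh at most $\ON$. Let $p$ be delivered by $\OPT$ only, and let $j$ be its level, so that $w_p\le\rho^j$. By Lemma~\ref{lem:slots}, its offline transmission contains $h$ disjoint groups of $m$ consecutive slots. Let $S$ be one of them, and let $E$ be the epoch containing the first slot of $S$. We claim that one of the following holds.
\begin{enumerate}
\item Some slot of $S$ has a successful probe of a level at least $j$.
\item The last slot of $E$ lies in $S$, and the last successful probe of $E$ is of a level at least $j$.
\end{enumerate}
Suppose the first statement is false. Then all successful probes in $S$ are below $j$. By~\eqref{eq:probe}, all failed probes in $S$ are above $j$.

If $E$ ends in $S$, it cannot end with a success at $k\ge j$. So it ends with a failure at $b+1>j$. Then $b\ge j$, which is the second statement.

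If $E$ does not end in $S$, consider $b$ at the beginning of $S$. If $j>b$, then $j$ stays open and ages in all $m$ rounds. If $j\le b$, then all probes in $S$ are above $j$, so they all fail. None is at $b+1$, since the epoch continues, and hence level $b+1$ ages in all $m$ rounds. Both cases contradict Lemma~\ref{lem:game}. This proves the claim.

Charge $w_p/h$ to the successful slot given by the claim. That slot delivers weight at least $\rho^{j-1}\ge w_p/\rho$. The groups of all packets are disjoint. A slot lies in at most one group, and its epoch ends in at most one group, so it is charged at most twice. Therefore $\OPT\le\ON+(2\rho/h)\ON$.
\end{proof}

If the weights come from a known list of at most $K(m)$ values, we can use these values as levels, and the same proof gives ratio $3$ at speed $m+1$. For example, speed $6$ suffices for $13$ priority classes with arbitrary weights.

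Next we show that an adversary can force any algorithm to play the search game.

\begin{theorem}\label{thm:detlow}
Let $W>1$, and let $\ON$ be a deterministic algorithm of speed $s\ge1$.
\begin{enumerate}
\item[(a)] Its competitive ratio is at least $W^{1/K(\fs)}-1$, even with restarts and a known packet sequence.
\item[(b)] If $s\ge2$, and $\ON$ is non-preemptive and learns the packets online, its ratio is at least $W^{1/K(\fs-1)}-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $m=\fs$ in (a) and $m=\fs-1$ in (b). Take $M$ and $\eta$ from~\eqref{eq:eta}, and set
\[
k=K(m)+1,\qquad\rho=W^{1/(k-1)},\qquad B=(km+2)(M+1),\qquad D_j=B^{k-j+1}.
\]
Packets of level $j\in\{1,\ldots,k\}$ have weight $\rho^{j-1}$.

\emph{Part (a).} There is one packet of level $j$ for each window $[iD_j,(i+1)D_j]\subseteq[0,B^{k+1}]$ with $i$ an integer. The adversary maintains a play of $G(k,m)$. At each integer time outside an outage, it applies the first rule that fits.
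\begin{enumerate}
\item If a packet of an open level has seen capacity $1$, it \emph{stops}: the channel is off forever.
\item If a transmission of a level-$j$ packet is critical, it counts as a probe of $\theta=\max\{j,b+1\}$. To answer $0$, the adversary makes the next step on. To answer $1$, it starts an \emph{outage}: the channel is off until that packet expires.
\item Otherwise, the next step is on.
\end{enumerate}
We will use at most $km$ answers, and level $k$ will stay open. Rule 1 then allows at most $M$ on-steps in a row, so the total number of on-steps and outages is less than $B$.

Write the current time in base $B$. An on-step increments the last digit. An outage for level $j$ increments the digit of place value $D_j$ and clears all lower digits. As there are fewer than $B$ increments, no carry ever occurs. Hence no on-step reaches a deadline, and an outage for level $j$ replaces the current packets of exactly the levels $j,\ldots,k$. Their successors are released when the outage ends.

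Every delivery of $\ON$ follows an answer $0$ to some probe $\theta$, and it has weight at most $\rho^{\theta-1}$. These values $\theta$ are distinct and at most $b$. So, if the adversary stops,
\begin{equation}\label{eq:stop}
\ON\le\sum_{\theta=1}^b\rho^{\theta-1}<\frac{\rho^b}{\rho-1}\le\frac{\OPT}{\rho-1}.
\end{equation}

It remains to choose answers that lead to a stop. The answers given so far determine the run of $\ON$ up to the next probe or stop. Thus $\ON$ defines a strategy for the first $km$ rounds, which we extend arbitrarily after a stop. By Lemma~\ref{lem:game}, this strategy loses on some sequence of at most $km$ answers. The adversary gives these answers, and afterwards keeps the channel on until Rule 1 applies.

Suppose that it has not stopped by the last answer. Then some open level $j$ has aged in each of the last $m$ rounds. Its packet $p$ was not replaced in these rounds, because a replacement resets the age. The rounds concern $m$ distinct transmissions, each of which received capacity at least $1/s-\eta$ within the window of $p$. If one more transmission became critical, $p$ would have seen capacity at least $(m+1)(1/s-\eta)>1$. So the adversary stops before any further transmission can succeed, and~\eqref{eq:stop} holds.

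\emph{Part (b).} A non-preemptive algorithm cannot react to arrivals during a transmission. The adversary uses this to release the successors early. Initially it releases only the packet of level $1$ with window $[0,D_1]$. Rules 1 and 3 are unchanged. A transmission of a level-$j$ packet with deadline $d$ now counts as a probe of $\max\{j,b+1\}$ at the first integer time strictly after its start. At that time it has received capacity at most $\eta$. Subject to Rule 1, the answers are given as follows.
\begin{itemize}
\item To answer $0$, keep the channel on until the transmission succeeds.
\item To answer $1$, immediately release a packet of each level $i\ge j$, with deadline $d+D_i$. Keep the channel on until the transmission is critical, and then off until time $d$.
\end{itemize}
The very first transmission gets answer $1$ and is not counted as a round of the game.

After that, whenever $\ON$ is free, each level has one unexpired packet, whose deadline is the next multiple of its period $D_i$, as in (a). There are at most $km+1$ outages and $(km+2)M$ on-steps, so there is still no carry, and~\eqref{eq:stop} still holds at a stop. The difference is that every successor has already seen capacity at least $1/s-2\eta$ when its predecessor's outage ends.

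Give a losing sequence of answers and then keep the channel on, as before. If a further transmission became critical, the packet $p$ of the level of age $m$ would have seen capacity at least $(m+2)(1/s-2\eta)$. This exceeds $1$ by~\eqref{eq:eta}. So the adversary stops in time, and~\eqref{eq:stop} proves (b).
\end{proof}

\begin{corollary}
For $s\ge2$, the optimal deterministic non-preemptive ratio is $\Theta(W^{1/K(\fs-1)})$, with absolute constants. For each fixed $c>3$ and $W\to\infty$, the speed needed for deterministic ratio $c$ is $\log\log W+\log\log\log W+O(1)$, with or without restarts or a known packet sequence.
\end{corollary}

\begin{proof}
The first statement combines Theorems~\ref{thm:detup} and~\ref{thm:detlow}(b) with the trivial lower bound $1$. For ratio $c$, it is sufficient that $K(\fs-1)\ge\log W/\log\frac{c-1}{2}$, and it is necessary that $K(\fs)\ge\log W/\log(c+1)$. Now use $K(m)=\Theta(2^m/m)$.
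\end{proof}

With restarts, we have not determined the exact exponent of $W$ at a given speed $s\ge2$. It lies between $1/K(\fs)$ and $1/K(\fs-1)$, and finding it is an open problem.

\subsection{Assume the online algorithm is randomized}

A randomized algorithm need not locate the best level reliably. If a slot offers a level far above the one that $\OPT$ is sending, then a small probability of hitting that level is enough. If it does not, then the best level of that slot is a good estimate for the next slot.

Let the level of $p$ be $\lfloor\log w_p\rfloor$. Let $x_i$ be the highest level of a packet available in slot $i$, with $x_i=0$ if there is none, and put $x_0=0$. The algorithm knows $x_i$ when slot $i$ ends.

\begin{algorithm}[ht]
\caption{{\tt PERTURB}$(R\ge2)$}
\begin{algorithmic}[1]
\STATE Draw the offset $u$ uniformly from $[0,1)$.
\FOR{each slot $i$}
\STATE Independently draw an integer $Z_i$, symmetric about $0$, with
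\[
\Pr[\,|Z_i|=z\,]=\frac{R}{(R+z)(R+z+1)},\qquad z=0,1,2,\ldots
\]
\STATE Probe level $x_{i-1}+Z_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix an instance. Let $g_i$ be the expected weight delivered in slot $i$, conditioned on $u,Z_1,\ldots,Z_{i-1}$. Then $\mathbb E[\sum_ig_i]=\mathbb E[\ON]$. The conditioning determines both $x_i$ and $\Delta_i=|x_i-x_{i-1}|$. If some packet is available in slot $i$, a probe of $x_i$ earns at least $2^{x_i}$, and so
\begin{equation}\label{eq:gain}
g_i\ge\frac{R\cdot2^{x_i}}{4(R+\Delta_i)^2}.
\end{equation}

In the next two proofs, we fix an outcome of the random choices and a packet $p$ of level $j$ that only $\OPT$ delivers. We renumber the slots so that those inside its offline transmission are $1,2,\ldots$. For these slots we put $y_i=x_i-j$, and we set $y_0=\log W$. Since $p$ is available, $y_1,y_2,\ldots$ are nonnegative integers. Moreover, $\Delta_1\le y_0$, and $\Delta_i=|y_i-y_{i-1}|$ for $i\ge2$.

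\begin{theorem}\label{thm:randup}
For every integer $m$ with $1\le m<s$, the non-preemptive algorithm {\tt PERTURB}$(2\Lambda_m)$ has competitive ratio at most $65\Lambda_m/\min\{1,s-m\}$.
\end{theorem}

\begin{proof}
Call a packet of $\OPT$ \emph{covered} if its offline transmission contains $m$ slots. Let $p$ be as above and covered. We claim that
\begin{equation}\label{eq:good}
\Delta_i\le R\cdot2^{y_i/2}\qquad\text{for some }i\in\{1,\ldots,m\}.
\end{equation}
Suppose not. Then $\Delta_i>R\cdot2^{y_i/2}\ge y_i$ for each $i$, which forces $\Delta_i\le y_{i-1}$. Hence
\[
y_{i-1}>R\cdot2^{y_i/2}\qquad(1\le i\le m).
\]
We have $y_0\le2\Lambda_1$. If $y_{i-1}\le2\Lambda_i$, then $2^{y_i/2}<\Lambda_i$ because $R\ge2$, and so $y_i\le2\Lambda_{i+1}$. By induction $y_{m-1}\le2\Lambda_m=R$. This contradicts $y_{m-1}>R\cdot2^{y_m/2}$, and proves~\eqref{eq:good}.

For the slot given by~\eqref{eq:good}, we have $R+\Delta_i\le2R\cdot2^{y_i/2}$. By~\eqref{eq:gain},
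\[
g_i\ge\frac{2^j}{16R}\ge\frac{w_p}{64\Lambda_m}.
\]
Different packets of $\OPT$ use different slots. So, in every outcome, the covered packets weigh at most $\ON+64\Lambda_m\sum_ig_i$. Taking expectations and using Lemma~\ref{lem:slots} gives $\min\{1,s-m\}\cdot\OPT\le65\Lambda_m\,\mathbb E[\ON]$.
\end{proof}

Beyond speed $\log^*W$, an additive increase in speed brings the ratio close to $1$.

\begin{theorem}\label{thm:eps}
Let $\varepsilon>0$ and $s\ge\log^*W+18+56/\varepsilon$. Then {\tt PERTURB}$(2)$, which does not use the value of $W$, is $(1+\varepsilon)$-competitive.
\end{theorem}

\begin{proof}
Consider the first $n=\fs-1\ge s-2$ slots inside the offline transmission of $p$. Put $\gamma_i=2^{y_i}/(2+\Delta_i)^2$ and $\Gamma=\sum_{i=1}^n\gamma_i$. By~\eqref{eq:gain}, $\sum_{i=1}^ng_i\ge w_p\Gamma/4$. We bound $n$ in terms of $\Gamma$.

Let $r\le n$ be maximal with $y_1>\cdots>y_r$, and put $C=\max\{16,\Gamma\}$. For $i\le r$ we have $\Delta_i\le y_{i-1}$, so $2^{y_i}\le C(2+y_{i-1})^2$. If $y_{i-1}\le C\Lambda_i$, it follows that
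\[
y_i\le\log C+2\log(2C\Lambda_i)\le(3\log C+4)\Lambda_{i+1}\le C\Lambda_{i+1}.
\]
Since $y_0\le C\Lambda_1$, this holds for all $i\le r$. From index $\log^*W$ on, the decreasing run therefore consists of integers in $[0,C]$. Hence $r\le\log^*W+C$.

Call a slot $i\ge2$ \emph{rising} if $y_i\ge y_{i-1}$. If $r<n$, slot $r+1$ is rising. A rising slot $i$ is followed by at most $y_i$ consecutive slots that are not rising. It also has $\Delta_i\le y_i$, and thus $1+y_i\le13\gamma_i$, because $(1+y)(2+y)^2\le13\cdot2^y$ for all integers $y\ge0$. Hence $n-r\le13\Gamma$.

Altogether, $s-2\le\log^*W+16+14\Gamma$. So $\Gamma\ge4/\varepsilon$ and $w_p\le\varepsilon\sum_{i=1}^ng_i$. Summing over all such packets gives $\OPT\le\ON+\varepsilon\sum_ig_i$ in every outcome, where the sum is over all slots. The theorem follows by taking expectations.
\end{proof}

For the lower bound, we let the highest surviving level fall several times, by random amounts on widely separated scales.

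\begin{theorem}\label{thm:randlow}
Let $\ON$ be a randomized algorithm of speed $s\ge1$ that may know the packet sequence.
\begin{enumerate}
\item[(a)] Its competitive ratio is at least $\Lambda_{\fs}/80$, even with restarts.
\item[(b)] If $s>1$ and $\ON$ is non-preemptive, its ratio is at least $\Lambda_{\lceil s\rceil-1}/80$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from (a) unless $s$ is an integer. Put $n=\fs$ in (a), and $n=s-1$ in (b) for an integer $s\ge2$. We may assume $\Lambda_n\ge5$, since the ratio is at least $1$. Let $N=\lfloor\Lambda_n/5\rfloor\ge\Lambda_n/10$, and define
\[
T_{n+1}=0,\qquad N_n=N,\qquad N_i=4^{T_{i+1}}\ \ (i<n),\qquad T_i=T_{i+1}+N_i .
\]
We have $\Lambda_i=2^{\Lambda_{i+1}}$ for $i<n$, and $5(T+4^T)\le2^{5T}$ for $T\ge1$. By downward induction, $5T_i\le\Lambda_i$. So $k=T_1$ is at most $\log W$. We use one packet of each level $j\in\{0,\ldots,k\}$, with weight $2^j$.

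Draw independent numbers $U_i$ uniformly from $\{1,\ldots,N_i\}$. Put $X_0=k$ and $X_i=X_{i-1}-U_i$. Then $X_n\ge0$ and $X_i-X_n\le T_{i+1}$. If a level $\theta$ is determined by $U_1,\ldots,U_{i-1}$, summing a geometric series gives
\begin{equation}\label{eq:guess}
\mathbb E\bigl[\,2^{\theta-X_n}\,\mathbf 1[\theta\le X_i]\,\bigr]\le2^{T_{i+1}}\cdot\frac2{N_i}=:e_i .
\end{equation}
Since $T_2,\ldots,T_n$ are distinct integers that are at least $N$,
\[
\sum_{i=1}^ne_i=\frac2N+\sum_{i<n}2\cdot2^{-T_{i+1}}\le\frac2N+4\cdot2^{-N}\le\frac4N .
\]
In both parts we construct fade states with $\OPT\ge2^{X_n}$, such that $\mathbb E[\ON/2^{X_n}]\le8/N$ for every fixed outcome of the algorithm's random choices. By averaging, some instance then has ratio at least $N/8\ge\Lambda_n/80$.

\emph{Part (a).} The packet of level $j$ has window $[0,(k-j+1)(n+1)]$. For $0\le i\le n$, step $(k-X_i)(n+1)+i$ has quality $1/(n+1)$, and we call it \emph{burst} $i$. All other steps have quality $0$. The unexpired packets in burst $i$ are exactly those of level at most $X_i$. The total capacity is $1$, so $\OPT=2^{X_n}$.

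Each burst has capacity less than $1/s$. A successful online transmission therefore receives capacity in two consecutive bursts, $i-1$ and $i$. Its packet is the one being sent just before the end of burst $i-1$, which is determined by $U_1,\ldots,U_{i-1}$. Its level is at most $X_i$. By~\eqref{eq:guess}, $\mathbb E[\ON/2^{X_n}]\le\sum_ie_i\le4/N$.

\emph{Part (b).} Put $L=2k+2$ and $\delta=1/(sL)$, and modify the construction as follows. Release the packet of level $j$ at time $2j$. Delay all deadlines and the bursts $1,\ldots,n$ by $2L$ steps, and give these bursts quality $1/s-\delta/n$. Let burst $0$ consist of the first $L+2X_1+1<2L$ steps, each of quality $\delta$. The window of the packet of level $X_n$ has capacity at least $(L+1)\delta+n/s-\delta=1$. So $\OPT\ge2^{X_n}$.

A successful transmission that does not use burst $0$ spans bursts $i-1$ and $i$ for some $i\ge2$. These transmissions contribute at most $e_2+\cdots+e_n$, as in (a).

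To bound the others, run $\ON$ on a channel of constant quality $\delta$. No packet expires in $[0,2L)$, and a transmission takes time $L$. So the non-preemptive algorithm starts at most two packets in this interval. They do not depend on $U_1,\ldots,U_n$, and they include every packet that it starts during the actual burst $0$. A packet of level above $X_1$ sees at most $L-1$ steps of burst $0$ and expires before burst $1$, so it cannot be delivered. By~\eqref{eq:guess}, the two packets contribute at most $2e_1$. Hence $\mathbb E[\ON/2^{X_n}]\le8/N$.
\end{proof}

\begin{corollary}
For each fixed $s>1$, the optimal randomized non-preemptive ratio is $\Theta(\Lambda_{\lceil s\rceil-1})$. If $s$ is not an integer, the same holds with restarts. For each fixed $c>1$, the speed needed for randomized ratio $c$ is $\log^*W+O(1)$, with or without restarts or a known packet sequence.
\end{corollary}

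\begin{proof}
The first two statements combine Theorems~\ref{thm:randup} and~\ref{thm:randlow}. For the last, Theorem~\ref{thm:eps} gives the upper bound. By Theorem~\ref{thm:randlow}(a), ratio $c$ requires $\Lambda_{\fs}\le80c$, which implies $\log^*W\le s+\log^*(80c)$.
\end{proof}

With restarts and an integer speed $s\ge2$, our bounds leave the randomized ratio between $\Omega(\Lambda_s)$ and $O(\Lambda_{s-1})$. Whether restarts help at these speeds is open.

\begin{thebibliography}{99}

\bibitem{ABFR94} B.~Awerbuch, Y.~Bartal, A.~Fiat, and A.~Ros\'en. Competitive non-preemptive call control. In \emph{Proceedings of SODA}, 1994.

\bibitem{B13} M.~Bienkowski, M.~Chrobak, C.~D\"urr, M.~Hurand, A.~Je\.z, \L.~Je\.z, and G.~Stachowiak. Collecting weighted items from a dynamic queue. \emph{Algorithmica}, 65, 2013.

\bibitem{BJSV17} M.~B\"ohm, \L.~Je\.z, J.~Sgall, and P.~Vesel\'y. On packet scheduling with adversarial jamming and speedup. arXiv:1705.07018, 2017.

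\bibitem{BY98} A.~Borodin and R.~El-Yaniv. \emph{Online Computation and Competitive Analysis}. Cambridge University Press, 1998.

\bibitem{BHM26} A.~Borodin, C.~He, and N.~Mottu. Revisiting real-time interval and throughput maximization. arXiv:2607.16163, 2026.

\bibitem{CNM08} W.~Chen, M.~J. Neely, and U.~Mitra. Energy-efficient transmission with individual packet delay constraints. \emph{IEEE Transactions on Information Theory}, 54(5), 2008.

\bibitem{C03} M.~Chrobak, L.~Epstein, J.~Noga, J.~Sgall, R.~van Stee, T.~Tich\'y, and N.~Vakhania. Preemptive scheduling in overloaded systems. \emph{Journal of Computer and System Sciences}, 67, 2003.

\bibitem{FMT06} A.~Fu, E.~Modiano, and J.~Tsitsiklis. Optimal transmission scheduling over a fading channel with energy and deadline constraints. \emph{IEEE Transactions on Wireless Communications}, 2006.

\bibitem{FPZ12} S.~P.~Y. Fung, C.~K. Poon, and F.~Zheng. Improved randomized online scheduling of intervals and jobs. arXiv:1204.2933, 2012.

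\bibitem{KP00} B.~Kalyanasundaram and K.~Pruhs. Speed is as powerful as clairvoyance. \emph{Journal of the ACM}, 47(4), 2000.

\bibitem{LZ09a} F.~Li and Z.~Zhang. Scheduling weighted packets with deadlines over a fading channel. In \emph{Proceedings of CISS}, 2009.

\bibitem{LZ09b} F.~Li and Z.~Zhang. Online maximizing weighted throughput in a fading channel. arXiv:0904.4530, 2009.

\bibitem{LT94} R.~J. Lipton and A.~Tomkins. Online interval scheduling. In \emph{Proceedings of SODA}, 1994.

\bibitem{L83} M.~Lothaire. \emph{Combinatorics on Words}. Addison-Wesley, 1983.

\bibitem{TH98} D.~N. Tse and S.~V. Hanly. Multiaccess fading channels: Polymatroid structure, optimal resource allocation and throughput capacities. \emph{IEEE Transactions on Information Theory}, 44(7), 1998.

\bibitem{VCJS19} P.~Vesel\'y, M.~Chrobak, \L.~Je\.z, and J.~Sgall. A $\phi$-competitive algorithm for scheduling packets with deadlines. In \emph{Proceedings of SODA}, 2019.

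\bibitem{W94} G.~J. Woeginger. On-line scheduling of jobs with fixed start and end times. \emph{Theoretical Computer Science}, 130, 1994.

\end{thebibliography}

\end{document}
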